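# Optimistic Mirror Descent without Smoothness: Horizon-Free Regret between Stochastic and Adversarial Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Stochastically Extended Adversarial (SEA) model, the difficulty of an instance is measured by $V=\sigma_{1:T}^2+\Sigma_{1:T}^2$, the cumulative gradient variance plus the cumulative adversarial variation. Chen et al. (2024) proved expected regret $O(\sqrt V)$, $O(\log V)$ and $O(d\log V)$ for convex, strongly convex and exp-concave losses, assuming that the expected losses are smooth. We prove all three rates *without smoothness*, from one stochastic subgradient per round, and with no dependence on the horizon except through $V$.

For convex expected losses the regret is $O(D\sqrt V+dGD)$, where $D$ is the diameter of the domain and $G$ bounds the gradients. More generally, suppose the expected gradients are $L$-Lipschitz modulo an unknown subspace of dimension $r$. Then the same algorithm has regret $O(D\sqrt V+(1+r)GD+LD^2)$ in every ambient dimension. The case $r=0$ is the bound of Chen et al., and the case $r=d$ assumes no smoothness. An additive term of order $\sqrt r\,GD$ is necessary.

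## 1. Introduction

Online convex optimization (OCO) has two classical regimes: adversarial losses and i.i.d. losses. Bounds that interpolate between them are small when the losses have little noise and change slowly. The first-order methods behind such bounds predict the next gradient by the previous one. At a kink this prediction can fail in every round, even if the loss never changes, which is why smoothness is usually assumed. This paper shows that kinks cost only an additive constant, proportional to the number of directions in which they occur.

### 1.1 The Stochastically Extended Adversarial Model

We use the model of Sachs et al. (2022). In round $t$, the learner chooses $x_t$ in a compact convex set $\mathcal X\subset\mathbb R^d$, and nature chooses a distribution $\mathfrak D_t$ over losses. The choices are simultaneous: both may be randomized and may depend on the past, and they are independent given the past. Then $f_t\sim\mathfrak D_t$ is drawn. The learner pays $f_t(x_t)$ and observes only $\nabla f_t(x_t)$.

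For a non-differentiable loss, $\nabla f_t$ is a measurable selection of subgradients that comes with $f_t$. Write $F_t(x)=\mathbb E_{f_t\sim\mathfrak D_t}f_t(x)$ and $\nabla F_t(x)=\mathbb E_{f_t\sim\mathfrak D_t}\nabla f_t(x)$. For a fixed comparator $u\in\mathcal X$, the expected regret is

$$\mathbb E[\mathbf{Reg}_T(u)]=\mathbb E\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big).$$

The variance and the variation in round $t$ are

$$\sigma_t^2=\sup_{x\in\mathcal X}\mathbb E_{f_t\sim\mathfrak D_t}\|\nabla f_t(x)-\nabla F_t(x)\|^2,\qquad \Sigma_t^2=\sup_{x\in\mathcal X}\|\nabla F_t(x)-\nabla F_{t-1}(x)\|^2,$$

with $\Sigma_1=0$. Put $\sigma_{1:T}^2=\mathbb E\sum_t\sigma_t^2$, $\Sigma_{1:T}^2=\mathbb E\sum_t\Sigma_t^2$ and $V=\sigma_{1:T}^2+\Sigma_{1:T}^2$. Norms are Euclidean, and $\|x\|_M^2=x^\top Mx$. In our theorems and proofs, $O(\cdot)$ hides absolute constants only.

### 1.2 Existing Results

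For convex $f_t$ and $L$-smooth $F_t$, Sachs et al. (2022) proved regret $O(D\sqrt V+GD+LD^2)$ and showed that the leading term is optimal. Chen et al. (2024) obtained this bound by optimistic online mirror descent (OMD), with only $F_t$ convex. They also sharpened the strongly convex bound and gave the first exp-concave bound.

For non-smooth convex losses, Chen et al. use an implicit update. That result needs access to the whole function $f_t$ and convexity of each $f_t$. It also replaces $\sigma_t^2$ by the larger quantity $\mathbb E\sup_x\|\nabla f_t(x)-\nabla F_t(x)\|^2$.

Later work treats unknown curvature (Yan et al., 2024; P. Zhao et al., 2025; Yu and Zhao, 2026), unbounded domains (Wang et al., 2025; Y. Zhao et al., 2026) and interval regret (Xie et al., 2026). All of it assumes smoothness. With one subgradient per round and general Lipschitz losses, the published bounds we know of are of order $\sqrt T$ for convex losses and $\log T$ for curved losses, even when $V=O(1)$.

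### 1.3 Our Contributions

We analyze one algorithm with three parameter settings. None of the following bounds assumes smoothness.

- For convex expected losses, the regret is $O(D\sqrt V+dGD)$. The sampled losses need not be convex.
- For $\lambda$-strongly convex expected losses, it is $O\big(\frac{v}{\lambda}\log(e+\frac Vv)+\frac{G^2}\lambda+dGD\big)$, where $v=\sigma_{\max}^2+\Sigma_{\max}^2$.
- For $\alpha$-exp-concave losses, it is $O\big(\frac d\beta\log(e+\frac{\beta^2D^2V}{d^2})\big)$, where $\beta=\frac12\min\{\frac1{4GD},\alpha\}$.

In all three cases, bounded $V$ gives bounded regret over an arbitrarily long horizon. For the two curved classes this is essential, since an additive $\log T$ would cancel the gain over the worst-case rate.

**Extension to partial smoothness.** In the first two bounds, $dGD$ can be replaced by $rGD+LD^2$ whenever the expected gradients are $L$-Lipschitz modulo an $r$-dimensional subspace. The algorithm is not told $r$, $L$ or the subspace.

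**Limitations.** Our lower bound on the additive term is $\Omega(\sqrt r\,GD)$, so its exact order in $r$ remains open. The algorithm is randomized, and the proof uses the fact that nature does not see the current coin. We treat static regret only.

**Organization.** Section 2 discusses related work. Section 3 gives the algorithm, the main theorems and their analysis. Section 4 covers Hölder gradients and the lower bound, Section 5 gives implications, and Section 6 concludes. The appendix proves three lemmas.

## 2. Related Work

### 2.1 Adversarial Online Convex Optimization

Gradient-variation bounds and optimistic OMD are due to Chiang et al. (2012) and Rakhlin and Sridharan (2013). We use the single-sequence form of Joulani et al. (2020). From Yan et al. (2024) we take the idea of keeping the negative Bregman terms that linearization produces.

Yang et al. (2014) observed that first-order methods cannot have gradient-variation bounds for general non-smooth losses. That obstruction comes from optimization lower bounds in which the dimension grows with $T$, so it is consistent with our results. Smoothness has been relaxed to generalized smoothness (Xie et al., 2024) and to Hölder smoothness (Y. Zhao et al., 2025). The Hölder bound returns to $\sqrt T$ in the Lipschitz case.

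Changing the metric along differences of successive subgradients goes back to the r-algorithm of Shor (1985). The closest recent techniques come from online inverse optimization:

- Cai et al. (2026) obtain horizon-free $O(d)$ regret by replacing the log-determinant potential with a trace potential. Our Lemma 3 uses a trace potential for the same purpose.
- Sakaue (2026) and Gupta et al. (2026) reach $O(\sqrt d)$. The latter allow metric updates to be withdrawn, as our restarts do.

These guarantees compare with a point that is optimal in every round, up to corruptions. Small $V$ does not provide such a point: on $[-1,1]$, take $f_t(x)=x$ for $T/2$ rounds and then $f_t(x)=-x$. Restarting after the regret has become negative is also a device of Bubeck et al. (2017) in bandit convex optimization.

### 2.2 Stochastic Online Convex Optimization

For smooth i.i.d. losses, the leading term of the optimal rate depends on the variance and not on $G$ (Lan, 2012). For a fixed non-smooth objective, randomized smoothing (Duchi et al., 2012) and stochastic cutting planes (Marsden et al., 2025) give dimension-dependent improvements. They bound optimization error and do not allow the objective to drift.

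### 2.3 Intermediate Setting

The SEA model includes corrupted i.i.d. data and mini-batch estimates of changing losses (Sachs et al., 2022; Chen et al., 2024). Section 5 removes smoothness from the first-order guarantees for both.

## 3. Optimistic Mirror Descent without Smoothness for the SEA Model

### 3.1 Assumptions

Each assumption is required almost surely, for all $t$ and all $x,y\in\mathcal X$.

**Assumption 1 (bounded gradients).** $\|\nabla f_t(x)\|\le G$.

**Assumption 2 (bounded domain).** $\mathcal X$ has diameter $D>0$.

**Assumption 3 (maximal variance and variation).** $\sigma_t^2\le\sigma_{\max}^2$ and $\Sigma_t^2\le\Sigma_{\max}^2$. We write $v=\sigma_{\max}^2+\Sigma_{\max}^2$.

**Assumption 4 (smoothness modulo a subspace).** There is a fixed subspace $W$ of dimension $r$, with orthogonal projection $\Pi$, such that

$$\|(I-\Pi)(\nabla F_t(x)-\nabla F_t(y))\|\le L\|x-y\|.$$

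**Assumption 5 (convex expected losses).** $\Delta_t(y,x):=F_t(y)-F_t(x)-\langle\nabla F_t(x),y-x\rangle\ge0$.

**Assumption 6 (strongly convex expected losses).** $\Delta_t(y,x)\ge\frac\lambda2\|y-x\|^2$, where $\lambda>0$.

**Assumption 7 (exp-concave individual losses).** $e^{-\alpha f_t}$ is concave, where $\alpha>0$.

**Remark 1.** Assumption 4 always holds with $r=d$ and $L=0$. With $r=0$ it is ordinary smoothness. In between, it covers $F_t(x)=h_t(x)+\varphi_t(Qx)$ with $h_t$ $L$-smooth, $\varphi_t$ non-smooth, and $Q$ an unknown matrix of rank $r$.

### 3.2 Algorithm

We state and analyze the algorithm for $G=D=1$. The general case follows by rescaling decisions by $D$ and losses by $GD$. This replaces $(V,v,L,\lambda,\beta)$ by $(V/G^2,\,v/G^2,\,LD/G,\,\lambda D/G,\,\beta GD)$.

Rounds $2n-1$ and $2n$ form *block* $n$. Consecutive blocks are grouped into *epochs*, and $n_0$ is the first block of the current epoch. The *budget* $R_n$ is constant within an epoch.

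**Algorithm 1 (optimistic OMD with replay).** The inputs are $\mu\in[0,1]$, $\gamma\in[0,\frac14]$ and $R_1\ge40$. Put $c=\frac1{24}$ and $n_0=1$, and choose $z_0=z_1\in\mathcal X$. For $n=1,2,\dots$:

1. *Play.* Submit $x_{2n-1}=z_n$. Put $g_n=\nabla f_{2n-1}(z_n)$ and $y_n=g_n-g_{n-1}$, where $g_0:=g_1$.

2. *Replay.* Draw a uniform sign $\varepsilon_n$. Let $j=n$ if $\varepsilon_n=1$, and $j=n-1$ otherwise. Submit $x_{2n}=z_j$, and put
$$\zeta_n=\nabla f_{2n}(z_j)-g_j,\qquad \hat y_n=y_n+2\varepsilon_n\zeta_n.$$

3. *Metric.* Put
$$H_n=(R_n+\mu n)I+\gamma\sum_{k=1}^n\zeta_k\zeta_k^\top,\qquad B_n=c\sum_{k=n_0}^ny_k\hat y_k^\top,\qquad M_n=H_n+\frac{B_n^\top B_n}{R_n}.$$

4. *Step.* Writing $\delta_k=z_{k+1}-z_k$, put
$$a_n^-=\sum_{k=n_0}^{n-1}B_k\delta_k,\qquad \theta_n=\frac{c\langle a_n^-,y_n\rangle}{R_n},\qquad q_n=2y_n+\zeta_n+\theta_n\hat y_n,$$
$$z_{n+1}=\arg\min_{z\in\mathcal X}\ \langle2g_n+q_n,z\rangle+\tfrac12\|z-z_n\|_{M_n}^2,\qquad a_n=a_n^-+B_n\delta_n.$$

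5. *Restart test.* Put $\kappa_n=\|y_n\|_{M_n^{-1}}^2+\|\zeta_n\|_{H_n^{-1}}^2$ and $m_n=\|\delta_n\|_{M_n}^2$. The *cost* and the *gain* of the epoch so far are
$$C_n=\sum_{k=n_0}^n\kappa_k,\qquad \Gamma_n=\frac{\|a_n\|^2}{2R_n}+\frac18\sum_{k=n_0}^nm_k.$$
If $C_n>R_n/100$, set $R_{n+1}=2R_n$ and $n_0=n+1$. Otherwise set $R_{n+1}=R_n$, and set $n_0=n+1$ if $\Gamma_n>2R_n$.

The design has three ingredients.

- *Replay* makes $\hat y_n$ an unbiased estimate of the difference of two subgradients of the same convex function $F_{2n}$. Bregman terms pay for enlarging the metric along such differences, and the remaining error is a martingale. This keeps $d$ out of the coefficient of $\sqrt V$.
- *Squaring* $B_n$ makes the metric grow quadratically in the number of crossings of a kink. The cost of the crossings is then summable.
- *Restarts* keep $\|a_n\|$ of order $R_n$, which the Bregman payment requires. An epoch that ends with a large gain pays for itself, so the number of restarts does not enter the bound.

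Each block requires linear solves with $H_n$ and $M_n$, and one projection in the $M_n$-norm. The horizon is not used.

### 3.3 Convex Functions

Take $\mu=\gamma=0$ and $R_1=40$.

**Theorem 1.** Under Assumptions 1, 2, 4 and 5, for every $T$ and every $u\in\mathcal X$,

$$\mathbb E[\mathbf{Reg}_T(u)]=O\Big(D\sqrt{\sigma_{1:T}^2+\Sigma_{1:T}^2}+(1+r)GD+LD^2\Big).$$

In particular, Assumptions 1, 2 and 5 alone give $O\big(D\sqrt{\sigma_{1:T}^2+\Sigma_{1:T}^2}+dGD\big)$.

**Remark 2.** The bound holds for all admissible pairs $(r,L)$ at once. For $L$-smooth losses the additive term is therefore $O(GD+\min\{LD^2,dGD\})$. Up to a constant factor, this is never worse than Theorem 1 of Chen et al. (2024), and it stays bounded as $L\to\infty$.

### 3.4 Strongly Convex Functions

Take $\mu=\lambda/4$, $\gamma=0$ and $R_1=40+2/\lambda$. Assumptions 1, 2 and 6 force $\lambda D\le2G$, so $\mu\le1$ after rescaling.

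**Theorem 2.** Under Assumptions 1–4 and 6, for every $T$ and every $u\in\mathcal X$,

$$\mathbb E[\mathbf{Reg}_T(u)]=O\Big(\frac v\lambda\log\Big(e+\frac{\sigma_{1:T}^2+\Sigma_{1:T}^2}{v}\Big)+\frac{G^2}\lambda+rGD+LD^2\Big).$$

The first term is read as $0$ if $v=0$. Without Assumption 4, the last two terms are replaced by $dGD$.

**Remark 3.** The first two terms are those of Chen et al. (2024, Theorem 3). Their smoothness term has order $\frac{L^2D^2}{\lambda}\log(e+\frac L\lambda)$.

### 3.5 Exp-concave Functions

Let $\beta=\frac12\min\{\frac1{4GD},\alpha\}$. Take $\mu=0$, $\gamma=\beta/32$ and $R_1=40+4/\beta$.

**Theorem 3.** Under Assumptions 1, 2 and 7, for every $T$ and every $u\in\mathcal X$,

$$\mathbb E[\mathbf{Reg}_T(u)]=O\Big(\frac d\beta\log\Big(e+\frac{\beta^2D^2(\sigma_{1:T}^2+\Sigma_{1:T}^2)}{d^2}\Big)\Big).$$

**Remark 4.** Since $dGD\le d/\beta$, dropping smoothness costs nothing here. The term of order $\frac d\beta\log(1+L^2)$ in Chen et al. (2024, Theorem 5) disappears.

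### 3.6 Analysis

The case $T=1$ is trivial, so let $N=\lfloor T/2\rfloor\ge1$. Sums over $n$ run from $1$ to $N$, and sums over $t$ from $1$ to $2N$. Put $m_0=0$ and note that $\delta_0=0$. Assumption 5 holds in all three settings.

The epochs partition $\{1,\dots,N\}$, with the last one possibly unfinished. For an epoch $J$, let $R_J,a_J,C_J,\Gamma_J$ denote the values at its last block. Fix $u$ and define

$$\rho_t=\langle\nabla f_t(x_t),x_t-u\rangle,\qquad b_t=\Delta_t(u,x_t)\ge0,\qquad A_J=c\sum_{n\in J}\langle\hat y_n,u-z_n\rangle\,y_n.$$

An unpaired last round costs at most $1$, so

$$\mathbb E[\mathbf{Reg}_T(u)]\le1+\mathbb E\sum_t(\rho_t-b_t).\tag{1}$$

The next three lemmas are proved in the appendix.

**Lemma 1 (mirror step).** On every sample path, $M_n\preceq3M_{n-1}$ for $n\ge2$, and

$$\begin{aligned}\sum_n\langle2g_n+\zeta_n,z_n-u\rangle\le{}&4+\frac{R_N}2+\sum_J\Big(3\|A_J\|-\frac{\|a_J\|^2}{2R_J}\Big)\\&+\sum_n\Big(\frac\mu2\|u-z_n\|^2+\frac\gamma2\langle\zeta_n,u-z_n\rangle^2+7\kappa_n-\frac{m_n}4\Big).\end{aligned}$$

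**Lemma 2 (paying for the metric).**

$$\mathbb E\sum_J\big(3\|A_J\|-R_J\big)\le\mathbb E\sum_n\Big(\frac{b_{2n}}2+\frac{\langle\hat y_n,\delta_{n-1}\rangle}4+\frac{\langle\zeta_n,u-z_n\rangle^2}{16R_n}\Big).$$

**Lemma 3 (cost of an epoch).** Let $\Pi$ be any orthogonal projection of rank $r$, and let $o_n=(I-\Pi)y_n$. On every sample path, every epoch satisfies

$$C_J\le96r+97\sum_{n\in J}\Big(\|o_n\|_{H_n^{-1}}^2+\|\zeta_n\|_{H_n^{-1}}^2\Big).$$

#### 3.6.1 The Regret Is Bounded by the Final Budget

Collect the quadratic terms of Lemmas 1 and 2 in

$$\chi_n=\frac\mu2\|u-z_n\|^2+\Big(\frac\gamma2+\frac1{16R_n}\Big)\langle\zeta_n,u-z_n\rangle^2.$$

For each class of losses we will verify that

$$\mathbb E\sum_n\chi_n\le\mathbb E\sum_n\big(\kappa_n+|\langle\zeta_n,\delta_{n-1}\rangle|\big)+\frac12\mathbb E\sum_tb_t.\tag{2}$$

**Lemma 4.** If (2) holds, then $\mathbb E[\mathbf{Reg}_T(u)]\le5\,\mathbb E R_N$.

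*Proof.* We have $\rho_{2n-1}=\langle g_n,z_n-u\rangle$ and

$$\rho_{2n}=\langle g_j,z_j-u\rangle+\langle\zeta_n,z_n-u\rangle+\langle\zeta_n,z_j-z_n\rangle.$$

Here $z_j-z_n\in\{0,-\delta_{n-1}\}$. Averaged over the coin, the first term is $\frac12\langle g_n,z_n-u\rangle+\frac12\langle g_{n-1},z_{n-1}-u\rangle$. Summing, with boundary terms at most $1$ in total, gives

$$\mathbb E\sum_t\rho_t\le1+\mathbb E\sum_n\Big(\langle2g_n+\zeta_n,z_n-u\rangle+|\langle\zeta_n,\delta_{n-1}\rangle|\Big).$$

Insert this into (1), and apply Lemma 1, Lemma 2 and (2). The positive multiples of $b_t$ are absorbed by $-\sum_tb_t$. Using $\hat y_n=y_n+2\varepsilon_n\zeta_n$, we obtain

$$\begin{aligned}\mathbb E[\mathbf{Reg}_T(u)]\le6+\mathbb E\Big[&\frac{R_N}2+\sum_J\Big(R_J-\frac{\|a_J\|^2}{2R_J}\Big)\\&+\sum_n\Big(8\kappa_n-\frac{m_n}4+\frac14|\langle y_n,\delta_{n-1}\rangle|+\frac52|\langle\zeta_n,\delta_{n-1}\rangle|\Big)\Big].\end{aligned}$$

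By Cauchy–Schwarz and $H_n\preceq M_n\preceq3M_{n-1}$, the last two terms together are at most

$$\sqrt{\big(\tfrac1{16}+\tfrac{25}4\big)\kappa_n\cdot3m_{n-1}}\le\sqrt{19\kappa_nm_{n-1}}\le38\kappa_n+\frac{m_{n-1}}8.$$

Hence

$$\mathbb E[\mathbf{Reg}_T(u)]\le6+\mathbb E\Big[\frac{R_N}2+\sum_J(46C_J+R_J-\Gamma_J)\Big].$$

Since $\kappa_n\le8/R_n$, the restart test gives $C_J\le R_J/100+8/R_J$. As $R_J\ge40$, we get $46C_J\le R_J$. Each epoch therefore contributes at most $2R_J-\Gamma_J$.

This contribution is negative if the epoch ended because $\Gamma_J>2R_J$. Every other epoch either ended by doubling or is the last one. Those epochs have distinct budgets of the form $2^{-i}R_N$ with $i\ge0$, so they contribute at most $4R_N$ in total. Finally, $6+\frac92R_N\le5R_N$. ∎

#### 3.6.2 The Size of the Final Budget

Let $\xi_t=\nabla f_t(x_t)-\nabla F_t(x_t)$, and put

$$\omega_n=\sum_{t=\max\{1,2n-3\}}^{2n}\big(\|\xi_t\|^2+\Sigma_t^2\big),\qquad\widehat V=\sum_n\omega_n.$$

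Each round occurs in at most two of the $\omega_n$, and $\mathbb E\|\xi_t\|^2\le\mathbb E\sigma_t^2$. Thus $\mathbb E\widehat V\le2V$.

The vector $\zeta_n$ compares two gradients at the same point, taken at most three rounds apart. Its norm is at most the sum of two terms $\|\xi_t\|$ and three terms $\Sigma_t$. Similarly, for $n\ge2$, Assumption 4 gives

$$\|o_n\|\le\|\xi_{2n-1}\|+\|\xi_{2n-3}\|+\Sigma_{2n-1}+\Sigma_{2n-2}+L\|\delta_{n-1}\|,$$

while $o_1=0$. Therefore

$$\|\zeta_n\|^2\le5\omega_n,\qquad\|o_n\|^2\le5\omega_n+5L^2\|\delta_{n-1}\|^2.\tag{3}$$

**Lemma 5.** Under Assumption 4, either $R_N=R_1$, or $R=R_N/2$ satisfies

$$R=O\Big(r+\frac{L^2}R+\sum_n\frac{\omega_n}{R+\mu n}\Big).$$

*Proof.* If $R_N>R_1$, some epoch $J=\{n_0,\dots,n_1\}$ with budget $R$ has $C_J>R/100$. It did not end before $n_1$, so $\sum_{n=n_0}^{n_1-1}m_n\le16R$. Since $m_n\ge R\|\delta_n\|^2$ on $J$ and $\|\delta_{n_0-1}\|\le1$,

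$$\sum_{n\in J}\|\delta_{n-1}\|^2\le17.\tag{4}$$

Lemma 3, (3), (4) and $H_n\succeq(R+\mu n)I$ now give

$$\frac R{100}<96r+97\Big(\frac{85L^2}R+10\sum_{n\in J}\frac{\omega_n}{R+\mu n}\Big).\qquad∎$$

#### 3.6.3 Proof of Theorem 1

Here $H_n=R_nI$, so $\chi_n\le\|\zeta_n\|^2/R_n\le\kappa_n$, and (2) holds. Lemma 5 with $\mu=0$ gives $R_N=O(1+r+L+\widehat V^{1/2})$. Lemma 4 and Jensen's inequality yield regret $O(1+r+L+\sqrt V)$. Undoing the rescaling proves the theorem. ∎

#### 3.6.4 Proof of Theorem 2

Since $\|\zeta_n\|\le2$ and $R_n\ge2/\lambda$,

$$\chi_n\le\Big(\frac\lambda8+\frac1{4R_n}\Big)\|u-z_n\|^2\le\frac\lambda4\|u-z_n\|^2\le\frac{b_{2n-1}}2.$$

So (2) holds. Lemma 5 and $\lambda\le2$ give

$$R_N=O\Big(\frac1\lambda+r+L+\frac1\lambda\sum_n\frac{\omega_n}n\Big).$$

Let $v_t=\mathbb E[\sigma_t^2+\Sigma_t^2]\le v$. Round $t$ occurs in at most two of the $\omega_n$, each with $n\ge t/2$. Hence $\mathbb E\sum_n\omega_n/n\le4\sum_tv_t/t$, which vanishes if $v=0$. If $v>0$, split the sum at $k=\lfloor V/v\rfloor+1$:

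$$\sum_t\frac{v_t}t\le v(1+\ln k)+\frac Vk\le v\Big(2+\ln\Big(1+\frac Vv\Big)\Big).$$

Apply Lemma 4 and undo the rescaling. ∎

#### 3.6.5 Proof of Theorem 3

We first recall the standard inequality of Hazan et al. (2007). Since $2\beta\le\alpha$, the function $e^{-2\beta f_t}$ is concave. The directional derivative of $f_t$ at $x_t$ along $u-x_t$ is at least $-\rho_t$, so

$$e^{2\beta(f_t(x_t)-f_t(u))}\le1+2\beta\rho_t.$$

Using $\ln(1+s)\le s-s^2/4$ for $|s|\le\frac14$, we get $f_t(x_t)-f_t(u)\le\rho_t-\frac\beta2\rho_t^2$. Taking expectations gives

$$\mathbb Eb_t\ge\frac\beta2\,\mathbb E\rho_t^2.\tag{5}$$

The choice of parameters, together with $|\langle\zeta_n,\delta_{n-1}\rangle|\le2$, gives

$$\chi_n\le\frac\beta{32}\langle\zeta_n,u-z_n\rangle^2\le\frac\beta{16}\langle\zeta_n,x_{2n}-u\rangle^2+|\langle\zeta_n,\delta_{n-1}\rangle|.$$

Now $\langle\zeta_n,x_{2n}-u\rangle=\rho_{2n}-\rho_{t'}$, where $t'$ is the odd round being replayed. Each odd round is replayed at most twice, so $\sum_n\langle\zeta_n,x_{2n}-u\rangle^2\le4\sum_t\rho_t^2$. With (5), this proves (2).

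It remains to bound $R_N$. We have $R_1=O(1/\beta)$. Suppose $R_N>R_1$, and let $J$ be the epoch that doubled the budget $R=R_N/2$. For $n\in J$,

$$\gamma\|\zeta_n\|^2_{H_n^{-1}}\le-\ln\big(1-\gamma\|\zeta_n\|^2_{H_n^{-1}}\big)=\ln\frac{\det H_n}{\det(H_n-\gamma\zeta_n\zeta_n^\top)}.$$

These terms telescope, and their sum is at most

$$\ln\det\Big(I+\frac\gamma R\sum_n\zeta_n\zeta_n^\top\Big)\le d\ln\Big(1+\frac{5\gamma\widehat V}{Rd}\Big).$$

Lemma 3 with $\Pi=I$ therefore gives

$$\frac R{100}<96d+\frac{97d}\gamma\ln\Big(1+\frac{5\gamma\widehat V}{Rd}\Big).$$

Either $R\le d/\beta$, or $5\gamma/(Rd)\le\beta^2/d^2$. In all cases,

$$R_N=O\Big(\frac d\beta\ln\Big(e+\frac{\beta^2\widehat V}{d^2}\Big)\Big).$$

Lemma 4, Jensen's inequality and undoing the rescaling finish the proof. ∎

## 4. Extensions: Hölder Gradients and a Lower Bound

### 4.1 Hölder Gradients

**Theorem 4.** Replace the right side of Assumption 4 by $L\|x-y\|^\nu$, where $\nu\in(0,1]$. Then Theorem 1 holds for the same algorithm, with $LD^2$ replaced by $LD^{1+\nu}T^{(1-\nu)/2}$.

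With $r=0$ and no noise, this recovers the rate of Y. Zhao et al. (2025).

### 4.2 The Additive Term Must Grow with the Dimension of the Subspace

The next bound uses a classical hard instance (Nemirovski and Yudin, 1983). We include it to show how much room Theorem 1 leaves.

**Theorem 5.** Let $1\le r\le d$, $T\ge1$ and $G,D>0$. There is a domain of diameter $D$ with the following property. For every randomized learner that observes one subgradient per round, some instance satisfies Assumptions 1, 4 and 5 with $L=0$ and $V=0$, and has a comparator $u$ with

$$\mathbb E[\mathbf{Reg}_T(u)]\ge\frac{GD}{32}\sqrt{\min\{r,T\}}.$$

### 4.3 Analysis

*Proof of Theorem 4.* In (3), $\|\delta_{n-1}\|^2$ becomes $\|\delta_{n-1}\|^{2\nu}$. Hölder's inequality and (4) give $\sum_{n\in J}\|\delta_{n-1}\|^{2\nu}\le17T^{1-\nu}$. So Lemma 5 holds with $L^2T^{1-\nu}$ in place of $L^2$. Assumption 4 is not used elsewhere. ∎

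*Proof of Theorem 5.* Let $k=\min\{r,T\}$, $h=D/(2\sqrt k)$ and $\mathcal X=[-h,h]^k\times\{0\}^{d-k}$. Draw $s$ uniformly from $\{\pm1\}^k$, and use $F(x)=G\max_{i\le k}s_ix_i$ in every round. Its minimum is $-Gh$, attained at $u=(-hs,0)$.

Define the subgradient at $x$ by scanning the first $k$ coordinates in order of decreasing $|x_i|$, breaking ties by index. Stop at the first $i$ with $s_ix_i\ge0$. This coordinate is a maximizer, and we return the gradient of $Gs_ix_i$. If there is no such $i$, all signs have been inspected, and we use the first maximizer. All these subgradients lie in a fixed $k$-dimensional subspace.

Given the history and the signs inspected so far, the other signs remain independent and uniform. Each newly inspected sign stops the scan with probability at least $\frac12$. So a round inspects at most two new signs in expectation.

For $t\le\lceil k/4\rceil$, Markov's inequality shows that some sign is uninspected before round $t$ with probability at least $\frac12$. On that event, $F(x_t)\ge0$ with probability at least $\frac12$. Each of these rounds thus has expected regret at least $Gh/4$, and all other rounds have nonnegative regret. The total is at least $kGh/16=GD\sqrt k/32$, and some fixed $s$ attains at least this average. ∎

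## 5. Implications

We take $r=d$ throughout this section, so no smoothness is assumed.

### 5.1 Fully Adversarial Data

For a fixed sequence of losses, $V$ is the gradient variation $V_T=\sum_{t\ge2}\sup_x\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2$. Theorems 1–3 bound the expected regret against the best point in hindsight by, respectively,

$$O\big(D\sqrt{V_T}+dGD\big),\qquad O\Big(\frac{G^2}\lambda\log\Big(e+\frac{V_T}{G^2}\Big)+dGD\Big),\qquad O\Big(\frac d\beta\log\Big(e+\frac{\beta^2D^2V_T}{d^2}\Big)\Big).$$

### 5.2 Fully Stochastic Data

For i.i.d. losses with a convex mean and gradient variance $\sigma^2$, we have $V=\sigma^2T$. By Theorem 1 and Jensen's inequality, the average decision has expected excess risk $O(\sigma D/\sqrt T+dGD/T)$.

### 5.3 Adversarially Corrupted Stochastic Data

Let $f_t=h_t+c_t$, where the $h_t$ are i.i.d. with gradient variance $\sigma^2$. Each corruption $c_t$ is chosen before $h_t$ is drawn, and $\sum_t\sup_x\|\nabla c_t(x)\|\le C$. Under Assumptions 1, 2 and 5 we have $\Sigma_t\le2G$ and $\sum_t\Sigma_t\le2C$, so $\Sigma_{1:T}^2\le4GC$. The regret is $O(\sigma D\sqrt T+D\sqrt{GC}+dGD)$.

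### 5.4 Online Learning with Limited Resources

Suppose $f_t$ is the average of $K_t$ independent samples of a convex $G$-Lipschitz loss, such as a hinge or absolute loss. Then $\sigma_t^2\le G^2/K_t$, and the regret is

$$O\Big(GD\sqrt{\textstyle\sum_t1/K_t}+D\sqrt{\Sigma_{1:T}^2}+dGD\Big).$$

Larger batches reduce the leading term just as they do for smooth losses.

## 6. Conclusion and Future Work

The three static-regret rates of Chen et al. (2024) hold without smoothness, under first-order feedback and with the original definition of variance. The price is an additive $O(dGD)$ that does not depend on the horizon. For convex and strongly convex losses, $d$ can be replaced by the dimension of the subspace in which smoothness fails.

Three questions remain open:

- What is the optimal additive term, between $\sqrt r\,GD$ and $rGD$?
- Can a deterministic learner achieve the same bounds?
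- Is there a horizon-free analogue for dynamic regret?

## Appendix A. Omitted Proofs for Section 3

Recall that $G=D=1$ and $c=\frac1{24}$. Checking the two values of the coin gives

$$\hat y_n=\varepsilon_n\big(2\nabla f_{2n}(x_{2n})-g_n-g_{n-1}\big).\tag{6}$$

Thus $\|\hat y_n\|\le4$. Also $\|y_n\|\le2$ and $\|\zeta_n\|\le2$.

### A.1 Proof of Lemma 1

**Consecutive metrics.** We have $H_n-H_{n-1}\preceq(R_{n-1}+2)I$. Whether or not block $n$ starts an epoch, $\|B_nx\|\le\|B_{n-1}x\|+\frac13\|x\|$ for all $x$. Hence

$$\frac{\|B_nx\|^2}{R_n}\le\frac{2\|B_{n-1}x\|^2}{R_{n-1}}+\|x\|^2.$$

Since $(R_{n-1}+3)I\preceq2H_{n-1}$, it follows that $M_n\preceq3M_{n-1}$.

**One step.** Fix an epoch with budget $R$ and a block $n$ in it. Either $a_n^-=0$, or $a_n^-=a_{n-1}$ and $\Gamma_{n-1}\le2R$. In both cases $\|a_n^-\|\le2R$, so $|\theta_n|\le\frac16$. From $q_n=(2+\theta_n)y_n+(1+2\varepsilon_n\theta_n)\zeta_n$ and Cauchy–Schwarz, $\|q_n\|_{M_n^{-1}}^2\le7\kappa_n$. Therefore

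$$-\langle q_n,\delta_n\rangle-\frac{m_n}2\le7\kappa_n-\frac{m_n}4.\tag{7}$$

The optimality condition for $z_{n+1}$ gives, for every $u\in\mathcal X$,

$$\langle2g_n+q_n,z_{n+1}-u\rangle\le\frac12\|u-z_n\|_{M_n}^2-\frac12\|u-z_{n+1}\|_{M_n}^2-\frac{m_n}2.\tag{8}$$

Apply (8) with $z_n$ in place of $u$. Since $\|2g_n+q_n\|\le9$, we get $m_n\le9\|\delta_n\|\le9\sqrt{m_n/R}$. So $\|B_n\delta_n\|\le\sqrt{Rm_n}\le9$, and

$$\|a_n\|\le2R+9\le3R.\tag{9}$$

By the definition of $q_n$, the left side of (8) equals

$$\begin{aligned}&\langle2g_n+\zeta_n,z_n-u\rangle+2\langle g_n,z_{n+1}-u\rangle-2\langle g_{n-1},z_n-u\rangle\\&\qquad+\langle q_n,\delta_n\rangle-\theta_n\langle\hat y_n,u-z_n\rangle.\end{aligned}\tag{10}$$

**The contribution of $B_n$.** Let $A_n=c\sum_{k=n_0}^n\langle\hat y_k,u-z_k\rangle y_k$, and let $A_n^-$ be this sum without its last term. Induction within the epoch gives

$$B_n(u-z_n)=A_n-a_n^-,\qquad B_n(u-z_{n+1})=A_n-a_n.$$

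Put $\phi(a,A)=(\|a\|^2-2\langle a,A\rangle)/(2R)$. Then

$$\begin{aligned}\frac{\|B_n(u-z_n)\|^2-\|B_n(u-z_{n+1})\|^2}{2R}&=\phi(a_n^-,A_n)-\phi(a_n,A_n)\\&=\phi(a_n^-,A_n^-)-\phi(a_n,A_n)-\theta_n\langle\hat y_n,u-z_n\rangle.\end{aligned}$$

The last term cancels the same term in (10). Combining with (7) and (8),

$$\begin{aligned}\langle2g_n+\zeta_n,z_n-u\rangle\le{}&2\langle g_{n-1},z_n-u\rangle-2\langle g_n,z_{n+1}-u\rangle\\&+\tfrac12\|u-z_n\|_{H_n}^2-\tfrac12\|u-z_{n+1}\|_{H_n}^2\\&+\phi(a_n^-,A_n^-)-\phi(a_n,A_n)+7\kappa_n-\tfrac14m_n.\end{aligned}$$

**Summation.** The first line on the right telescopes over all blocks to at most $4$. With $H_0=0$, the second line sums to at most

$$\frac12\sum_n\|u-z_n\|^2_{H_n-H_{n-1}}\le\frac{R_N}2+\sum_n\Big(\frac\mu2\|u-z_n\|^2+\frac\gamma2\langle\zeta_n,u-z_n\rangle^2\Big).$$

The $\phi$ terms telescope within each epoch $J$ to

$$\frac{\langle a_J,A_J\rangle}{R_J}-\frac{\|a_J\|^2}{2R_J}\le3\|A_J\|-\frac{\|a_J\|^2}{2R_J},$$

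where the inequality uses (9). ∎

### A.2 Proof of Lemma 2

Let $\mathbb E_n$ denote expectation given $\mathfrak D_{2n}$ and the full history through round $2n-1$. This information determines $z_n$, $y_n$, $R_n$ and the start of the current epoch. The coin $\varepsilon_n$ is independent of it. By (6),

$$\mathbb E_n\hat y_n=e_n:=\nabla F_{2n}(z_n)-\nabla F_{2n}(z_{n-1}).$$

Split $A_J=c\sum_{n\in J}\langle e_n,u-z_n\rangle y_n+Z_J$, where $Z_J=c\sum_{n\in J}\langle\hat y_n-e_n,u-z_n\rangle y_n$. Since $3c\|y_n\|\le\frac14$, the triangle and AM–GM inequalities give

$$3\|A_J\|-R_J\le\frac14\sum_{n\in J}|\langle e_n,u-z_n\rangle|+\frac{9\|Z_J\|^2}{4R_J}.\tag{11}$$

**The mean.** Write $\Delta=\Delta_{2n}$. Direct expansion gives

$$\langle e_n,u-z_n\rangle=\Delta(u,z_{n-1})-\Delta(u,z_n)-\Delta(z_n,z_{n-1}),$$

$$\Delta(z_n,z_{n-1})+\Delta(z_{n-1},z_n)=\langle e_n,\delta_{n-1}\rangle.$$

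All values of $\Delta$ are nonnegative, and $\Delta(u,z_{n-1})+\Delta(u,z_n)=2\mathbb E_nb_{2n}$. Hence

$$|\langle e_n,u-z_n\rangle|\le\mathbb E_n\big[2b_{2n}+\langle\hat y_n,\delta_{n-1}\rangle\big].\tag{12}$$

**The fluctuation.** The $n$th increment of $Z_J$ has mean zero under $\mathbb E_n$. Both $R_n$ and the sum of the earlier increments in the same epoch are fixed under $\mathbb E_n$. Expanding the squares one block at a time therefore gives

$$\mathbb E\sum_J\frac{\|Z_J\|^2}{R_J}=\mathbb E\sum_n\frac{c^2\|y_n\|^2\langle\hat y_n-e_n,u-z_n\rangle^2}{R_n}.$$

A variance is at most the second moment about any fixed point, so

$$\mathbb E_n\langle\hat y_n-e_n,u-z_n\rangle^2\le\mathbb E_n\langle\hat y_n-y_n,u-z_n\rangle^2=4\,\mathbb E_n\langle\zeta_n,u-z_n\rangle^2.$$

With $c^2\|y_n\|^2\le\frac1{144}$, this yields

$$\mathbb E\sum_J\frac{9\|Z_J\|^2}{4R_J}\le\mathbb E\sum_n\frac{\langle\zeta_n,u-z_n\rangle^2}{16R_n}.\tag{13}$$

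Sum (11) over the epochs, take expectations, and apply (12) and (13). ∎

### A.3 Proof of Lemma 3

Let $J=\{n_0,\dots,n_1\}$ have budget $R$, and let $W$ be the range of $\Pi$. All sums in this proof start at $n_0$. Put

$$s_n=\Pi y_n,\qquad\eta_n=\hat y_n-s_n=o_n+2\varepsilon_n\zeta_n.$$

Define the positive definite operator $Y_n=RI+c\sum_{k\le n}s_ks_k^\top$ on $W$, and the vectors

$$p_n=Y_n^{-1}s_n\in W,\qquad\tilde\eta_n=c\sum_{k\le n}\langle s_k,p_n\rangle\eta_k.$$

If $r=0$, both vectors are zero.

**Step 1: decomposing $y_n$.** Since $p_n\in W$, we have $\langle y_k,p_n\rangle=\langle s_k,p_n\rangle$. So

$$B_n^\top p_n=c\sum_{k\le n}\langle s_k,p_n\rangle(s_k+\eta_k)=s_n-Rp_n+\tilde\eta_n.$$

Thus $y_n=B_n^\top p_n+w_n$, with $w_n=Rp_n+o_n-\tilde\eta_n$. For every $x$, Cauchy–Schwarz gives

$$\langle y_n,x\rangle\le\|p_n\|\|B_nx\|+\|w_n\|_{H_n^{-1}}\|x\|_{H_n}\le\big(R\|p_n\|^2+\|w_n\|_{H_n^{-1}}^2\big)^{1/2}\|x\|_{M_n}.$$

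Using $H_n\succeq RI$, we conclude that

$$\|y_n\|_{M_n^{-1}}^2\le4R\|p_n\|^2+3\|o_n\|_{H_n^{-1}}^2+3\|\tilde\eta_n\|_{H_n^{-1}}^2.\tag{14}$$

**Step 2: a trace potential.** By the Sherman–Morrison formula,

$$Y_{n-1}^{-1}-Y_n^{-1}=\frac{c\,p_np_n^\top}{1-c\langle s_n,p_n\rangle}\succeq c\,p_np_n^\top.$$

Take traces on $W$ and sum. Since $\operatorname{tr}Y_{n_0-1}^{-1}=r/R$,

$$4R\sum_{n\in J}\|p_n\|^2\le\frac{4r}c=96r.\tag{15}$$

**Step 3: a Hardy inequality.** The vector $\tilde\eta_n$ is the fitted value of a recursive ridge regression of $\eta_k$ on $s_k$. We need a weighted form of the $H^\infty$ bound for least squares (cf. Hassibi and Kailath, 2001), which we prove directly.

Fix $x\in\mathbb R^d$, and let

$$Q_n=\max_{w\in W}\Big\{2c\sum_{k\le n}\langle\eta_k,x\rangle\langle s_k,w\rangle-\|w\|_{Y_n}^2\Big\}\ge0,\qquad Q_{n_0-1}=0.$$

The maximizer $w^*=cY_n^{-1}\sum_{k\le n}\langle\eta_k,x\rangle s_k$ satisfies $\langle s_n,w^*\rangle=\langle\tilde\eta_n,x\rangle$. Separating the terms with $k=n$ at $w^*$ gives

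$$Q_n-Q_{n-1}\le c\big(2\langle\eta_n,x\rangle\langle\tilde\eta_n,x\rangle-\langle\tilde\eta_n,x\rangle^2\big)\le\frac c2\big(4\langle\eta_n,x\rangle^2-\langle\tilde\eta_n,x\rangle^2\big).$$

Sum these inequalities. Since $Q_n\ge0$ and $x$ is arbitrary,

$$S_n:=\sum_{k\le n}\big(4\eta_k\eta_k^\top-\tilde\eta_k\tilde\eta_k^\top\big)\succeq0\qquad\text{for all }n\in J.$$

The matrices $H_n^{-1}$ are nonincreasing, so summation by parts gives

$$\sum_{n\in J}\operatorname{tr}\big(H_n^{-1}(S_n-S_{n-1})\big)=\operatorname{tr}\big(H_{n_1}^{-1}S_{n_1}\big)+\sum_{n<n_1}\operatorname{tr}\big((H_n^{-1}-H_{n+1}^{-1})S_n\big)\ge0.$$

It follows that

$$\sum_{n\in J}\|\tilde\eta_n\|_{H_n^{-1}}^2\le4\sum_{n\in J}\|\eta_n\|_{H_n^{-1}}^2\le\sum_{n\in J}\Big(8\|o_n\|_{H_n^{-1}}^2+32\|\zeta_n\|_{H_n^{-1}}^2\Big).\tag{16}$$

Combining (14), (15) and (16),

$$\sum_{n\in J}\|y_n\|_{M_n^{-1}}^2\le96r+\sum_{n\in J}\Big(27\|o_n\|_{H_n^{-1}}^2+96\|\zeta_n\|_{H_n^{-1}}^2\Big).$$

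Adding $\sum_{n\in J}\|\zeta_n\|_{H_n^{-1}}^2$ to both sides proves the lemma. ∎
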